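# Oscillating Dirac spectra on even-odd lattices at strong coupling and large N

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a two-dimensional lattice with one even and one odd side, the naive Dirac operator of QCD has the symmetries of the Gaussian unitary ensemble, whose microscopic level density is flat. Strong coupling simulations show instead an oscillation that does not decrease with the volume. We ask what determines its amplitude. We consider quenched Haar distributed U($N$) or SU($N$) links in the fundamental representation, on a fixed connected regular graph of degree at least three that is not bipartite. We prove that for large $N$ the microscopic density oscillates at order $1/N$, with an amplitude proportional to the number of spanning trees divided by the determinant of the signless Laplacian. In a neighborhood of the origin, the envelope of the oscillation is given by the Ihara zeta function. If the thermodynamic limit is taken after the large $N$ limit, the amplitude in two dimensions tends to $\ell\,\theta_4(e^{-2\pi\ell})^4/(3N)$, where $\ell$ is the ratio of the odd to the even side. In $d>2$ dimensions it falls off as $L^{2-d}$. Extrapolated to three colors and a square lattice, the formula gives $0.11$ without a free parameter, compared with about $0.13$ from the published fit.

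## I. Introduction

The smallest eigenvalues of the Dirac operator are a sensitive probe of chiral symmetry breaking. Their mean density $\rho$ is tied to the condensate by the Banks–Casher relation $\Sigma=\pi\rho(0)/V$ [1]. On the scale of the level spacing one studies

$$\rho_s(\hat\lambda)=\frac1{\Sigma V}\,\rho\Big(\frac{\hat\lambda}{\Sigma V}\Big), \tag{1}$$

which is expected to approach a random matrix result fixed by the global symmetries [2].

Kieburg, Verbaarschot and Zafeiropoulos [3] showed that in two dimensions these symmetries depend on the parity of the sides of the lattice. The classification was extended to higher dimensions in Ref. [4]. For three or more colors in the fundamental representation, a lattice with one even and one odd side belongs to the Gaussian unitary ensemble (GUE), so that $\rho_s$ should equal $1/\pi$. The SU(3) data of Ref. [3] oscillate strongly about this value. The authors observed that a vanishing trace enhances the finite size oscillation of a $2n\times2n$ GUE from $1/(8n)$ to $e^2/(8n)$. However, their fits gave $n\approx7$ on almost all lattices, and they left this independence of the volume unexplained.

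The oscillating correction is well understood for the GUE itself [5–8], where it comes from a second saddle point. Andreev and Altshuler [9] found, within the sigma model, that such saddle points contribute to the two-point function of a disordered metal with a weight given by a determinant of the diffusion operator. Gaussian block matrices with sublattice symmetry were studied in Ref. [10], the field theory of random flux lattices in Ref. [11], and the complete graph with U(1) links in Ref. [12]. For Haar distributed links of large rank, the average characteristic polynomial is known to have real roots [13], and limits of moments of determinants of unitary pencils were obtained for coefficients inside a domain of convergence [14]. We are not aware of a calculation of the oscillating part of the level density for such links.

In this paper we ask which property of the lattice the oscillation measures, given that it is not the volume. We find that at large $N$ its amplitude is

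$$\frac CN,\qquad C=\frac{q(q-2)}{2(q-1)}\,\frac{\tau}{\det(q+A)} . \tag{2}$$

Here $q$ is the coordination number, $A$ is the adjacency matrix, and $\tau$ is the number of spanning trees. In two dimensions $C$ has a nonzero thermodynamic limit which determines the aspect ratio. On a large complete graph Eq. (2) reproduces the factor $e^2$ of Ref. [3].

Equation (2) follows from a formula for the average of a ratio of determinants with both arguments in the spectrum. That formula has the two-term structure conjectured for families of $L$-functions [15], with the Ihara zeta function of the lattice in place of the Riemann zeta function. All our expansions are for $N\to\infty$ on a fixed lattice. We make no claim about the thermodynamic limit at fixed $N$.

In Section II we define the model and obtain the level density from its generating function. Section III treats even-odd lattices and compares with the simulations, and Section IV contains concluding remarks. The expansion of the generating function is proved in the appendices.

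## II. Level Density at Strong Coupling

### A. General lattice model

Let $G$ be a finite, simple, connected graph with $V$ sites and $E$ links, in which every site has $q\ge3$ neighbors. We assume throughout that $G$ is not bipartite, and we put $p=q-1$. Each link carries a fixed phase $\omega_{xy}$ and an independent Haar distributed matrix $U_{xy}$ from U($N$) or SU($N$). The Hermitian $NV\times NV$ matrix $H$ has the blocks

$$H_{xy}=\omega_{xy}U_{xy},\qquad H_{yx}=H_{xy}^\dagger \tag{3}$$

on the links, and vanishes elsewhere. Its mean level density $\rho$ is normalized to $NV$.

The even-odd lattice of Ref. [3] is a special case. With the covariant translations $T_1,T_2$, the naive Dirac operator is

$$D=\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix},\qquad W=T_1-T_1^\dagger+i(T_2-T_2^\dagger).$$

For $L_1\ge4$ even and $L_2\ge3$ odd, $H=(-1)^{x_1}W$ is of the form (3) with $q=4$. Every eigenvalue $\lambda$ of $H$ gives a pair $\pm i\lambda$ of eigenvalues of $D$. Our results are even in $\lambda$, so they apply to $D$ as well. The fermionic boundary conditions only change the phases $\omega_{xy}$.

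We need three classical facts about $G$. First, the signless Laplacian $Q=q+A$ is positive definite, because $G$ is not bipartite. Second, the product of the nonzero eigenvalues of the Laplacian $q-A$ is $V\tau$. Third, the Ihara zeta function satisfies [16]

$$\zeta(s)=\prod_\gamma\frac1{1-s^{|\gamma|}}=\frac{(1-s^2)^{V-E}}{\det(1-sA+ps^2)} . \tag{4}$$

The product runs over oriented primitive closed paths without backtracking, up to cyclic shifts, and converges for $|s|<1/p$. At $s=1/p$ there is a simple pole, with

$$\Big(\frac1\zeta\Big)'\Big(\frac1p\Big)=-(q-2)\,(1-p^{-2})^{E-V}\,p^{1-V}\,V\tau . \tag{5}$$

### B. The oscillating term

The leading term of the density is the Kesten–McKay law [17],

$$\rho_0(\lambda)=\frac{q\sqrt{4p-\lambda^2}}{2\pi(q^2-\lambda^2)} .$$

We write $\lambda=2\sqrt p\,\sin\varphi$.

**Theorem 1.** *Let $G$ and $H$ be as in Section II A. There is a $\lambda_0>0$, depending only on $q$, such that for large $N$ the density is continuous and, uniformly for $|\lambda|\le\lambda_0$,*

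$$\rho(\lambda)=NV\rho_0(\lambda)-(-1)^{NV}\,\frac V\pi\,B(\lambda)\cos\Big(2\pi NV\!\int_0^\lambda\!\rho_0\Big)+O(N^{-1}), \tag{6}$$

*where*

$$B(\lambda)=\frac{(q-2)\,\tau}{2\sqrt p\,\cos\varphi}\;\frac{\big[(p^2-1)/|p^2-e^{4i\varphi}|\big]^{E-V}}{\big|\det\big(A+q\cos2\varphi+i(q-2)\sin2\varphi\big)\big|}. \tag{7}$$

*In particular, with $\Sigma=N\sqrt p/q$ and $C$ as in Eq. (2), for bounded $\hat\lambda$,*

$$\rho_s(\hat\lambda)=\frac1\pi\Big[1-(-1)^{NV}\frac CN\cos2\hat\lambda\Big]+O(N^{-2}). \tag{8}$$

*The constants in the error terms depend on $G$.*

To this order the smooth part of the density depends on the lattice only through $q$ and $V$. All further geometry is contained in the oscillation.

### C. Generating function

For $\mathrm{Re}\,m>0$ we define

$$Z(m,m')=\Big\langle\frac{\det(m'+iH)}{\det(m+iH)}\Big\rangle .$$

The equation $m=1/u-pu$ has two solutions for small $m$. We denote the one near $p^{-1/2}$ by $u(m)$, so that the other is $-1/(pu(m))$. For $m=-i\lambda$ they are $u=p^{-1/2}e^{i\varphi}$ and $-\bar u$. We also introduce

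$$g(u)=\frac u{1+u^2},\qquad F(u)=u^{-V}(1+u^2)^{V-E},\qquad \mathcal R(u,v)=\frac{\sqrt{\zeta(-u^2)\zeta(-v^2)}}{\zeta(-uv)} .$$

The square root is continued from its positive value at $u^2=v^2=1/p$. One checks that $\partial_m\log F=Vg$, and that $\mathrm{Re}\,g=\pi\rho_0(\lambda)$ at $m=-i\lambda$.

**Theorem 2.** *Under the assumptions of Theorem 1 and for large $N$, the polynomial $Z(m,\cdot)$ extends continuously to $\mathrm{Re}\,m=0$. Let $m=-i\lambda$ with $|\lambda|\le\lambda_0$, and $u=u(m)$. Let $m'$ lie in a sufficiently small, $G$-dependent, complex neighborhood of $i[-\lambda_0,\lambda_0]$. Then, uniformly,*

$$Z(m,m')=\sum_{v:\ 1/v-pv=m'}\Big(\frac{F(v)}{F(u)}\Big)^N\Big[\mathcal R(u,v)+\frac{\mathcal R_1(u,v)}N+O(N^{-2})\Big]. \tag{9}$$

*The function $\mathcal R_1$ is independent of $N$, holomorphic in $m'$ and continuous in $\lambda$. The error terms can be chosen holomorphic in $m'$.*

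The proof is given in Appendices A–C. We now deduce Theorem 1.

The mean resolvent is $\partial_{m'}Z$ at $m'=m$. It is continuous up to the imaginary axis, so $\rho$ is continuous and $\pi\rho=\mathrm{Re}\,\partial_{m'}Z$. At $m'=m=-i\lambda$ the two terms of Eq. (9) have $v=u$ and $v=-\bar u$, and

$$\mathcal R(u,u)=1,\qquad \mathcal R(u,-\bar u)=0,\qquad z\equiv\frac{F(-\bar u)}{F(u)}=(-1)^V\exp\Big(2\pi iV\!\int_0^\lambda\!\rho_0\Big).$$

The zero of $\mathcal R$ comes from the pole of $\zeta$ at $u\bar u=1/p$.

Since $Z(m,m)=1$, we have $\mathcal R_1(u,u)+z^N\mathcal R_1(u,-\bar u)\to0$ as $N\to\infty$. Hence both coefficients vanish whenever $z\neq1$, and by continuity for all $\lambda$.

We may differentiate Eq. (9) by Cauchy's formula. Because $\partial_v\mathcal R=0$ at $v=u$, the first term gives $NVg(u)+O(1/N)$. In the second term only the derivative of $1/\zeta(-uv)$ survives. At $v=-\bar u$ we have $\partial_{m'}(-uv)=p^{-3/2}/(2\cos\varphi)$, so that

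$$\partial_{m'}Z=NVg(u)+z^N\,|\zeta(-u^2)|\;\frac{(1/\zeta)'(1/p)}{2p^{3/2}\cos\varphi}+O(N^{-1}).$$

Inserting Eqs. (4) and (5) gives Eqs. (6) and (7). Equation (8) follows on putting $\lambda=\hat\lambda/(\Sigma V)$. ∎

## III. Even-Odd Lattices in the Thermodynamic Limit

### A. Amplitude and envelope

Consider a $d$-dimensional torus, $d\ge2$, with even sides $L_1,\dots,L_{d-1}\ge4$ and one odd side $L_d\ge3$. For $d>2$, $H$ is the reduced naive Dirac operator of such a lattice [4]. We use $\theta_4(t)=\sum_{n\in\mathbb Z}(-1)^nt^{n^2}$.

**Theorem 3.** *The coefficient of the large $N$ expansion (8) is*

$$C=\frac{d(d-1)}{2(2d-1)}\,\frac{L_d^2}V\prod_{k\ne0}\tanh^2\frac{L_d\epsilon_k}2,\qquad \cosh\epsilon_k=1+\sum_{\mu<d}(1-\cos k_\mu), \tag{10}$$

*where $k$ runs over the periodic momenta of the even directions. Let all sides tend to infinity, with their ratios tending to finite positive limits. For $d>2$, $CL_d^{d-2}$ tends to a positive constant. For $d=2$ and $L_2/L_1\to\ell$,*

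$$C\to\frac\ell3\,\theta_4\big(e^{-2\pi\ell}\big)^4 , \tag{11}$$

*and for fixed $s$,*

$$\frac{B(s/V)}{B(0)}\to\prod_{n\in\mathbb Z^2}\Big[1+\frac{s^2}{12\pi^4\big(\ell n_1^2+(n_2+\frac12)^2/\ell\big)^2}\Big]^{-1/2}. \tag{12}$$

*Proof.* Shifting all momenta by $\pi$ turns $Q$ into the Laplacian that is antiperiodic in the odd direction and periodic in the others. At fixed $k\neq0$, the product of the eigenvalues over the last momentum is $4\sinh^2(L_d\epsilon_k/2)$ for periodic and $4\cosh^2(L_d\epsilon_k/2)$ for antiperiodic boundary conditions. At $k=0$ these products are $L_d^2$, omitting the zero mode, and $4$. This gives Eq. (10).

Since $\epsilon_k\ge c|k|$ for $|k_\mu|\le\pi$, the limit can be taken factor by factor, and the product has a positive limit. In two dimensions $L_2\epsilon_k\to2\pi\ell|n|$. Equation (11) follows from Gauss's identity $\prod_{n\ge1}(1-t^n)/(1+t^n)=\theta_4(t)$.

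For $\lambda=s/V$, the matrix in Eq. (7) is $Q+2is/(\sqrt3V)+O(V^{-2})$, the last term being a multiple of the identity. This term does not affect the limit, since $\mathrm{tr}\,Q^{-1}=O(V\log V)$. The other factors in $B(\lambda)/B(0)$ tend to one. The eigenvalues of $VQ$ tend to $4\pi^2[\ell n_1^2+(n_2+\frac12)^2/\ell]$ and are bounded below by a fixed multiple of this expression. Dominated convergence gives Eq. (12). ∎

Torus determinants of this kind are familiar from the enumeration of spanning trees [18].

The limit (11) increases strictly with $\ell$. It equals $0.116$, $0.328$ and $0.667$ for $\ell=\frac12$, $1$ and $2$. Exchanging the even and the odd direction of a 2:1 lattice therefore changes the amplitude by a factor of almost six at the same volume.

Equation (12) describes the damping at the Thouless energy. On a square lattice the two lowest modes give the factor $[1+(\hat\lambda/\hat\lambda_*)^2]^{-1}$ with $\hat\lambda_*=3\pi^2N/8$. The number of visible oscillations is thus of order $N$, independently of the volume.

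### B. Origin of the oscillation

Paths of even length cancel in $\zeta(-s)/\zeta(s)$. Equations (4) and (5) therefore give

$$C=\frac q{2pV}\,\lim_{s\uparrow1/p}\frac1{1-ps}\prod_{|\gamma|\ \mathrm{odd}}\frac{1-s^{|\gamma|}}{1+s^{|\gamma|}} .$$

On the torus, only paths that wind an odd number of times around the odd direction contribute to this product.

There is a simple interpretation, which is not needed for the proofs. Locally the lattice is bipartite, and the Goldstone field of the even-even lattice is a unitary flavor matrix $\mathcal U$. Going around the odd direction exchanges the sublattices and sends $\mathcal U$ to $\mathcal U^{-1}$. The constant fields obey $\mathcal U^2=1$ and form a union of Grassmannians, the largest of which is the Goldstone manifold of Ref. [3]. (A model that selects among such components is discussed in Ref. [19].) For one valence flavor the components are the points $\pm1$, which are the two terms of Eq. (9). At the second point the bosonic fluctuations are antiperiodic, while the Grassmann fluctuations are periodic. The ratio of their determinants, with the zero mode removed, is $\tau/\det Q$. It scales like the inverse conductance $L^{2-d}$, and so does not vanish in two dimensions.

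### C. Comparison with the traceless ensemble and with lattice data

For the complete graph, $V=q+1$, $\tau=(q+1)^{q-1}$ and $\det Q=2q(q-1)^q$. Hence

$$CV=\frac{q-2}{4(q-1)}\Big(\frac{q+1}{q-1}\Big)^q\ \longrightarrow\ \frac{e^2}4\qquad(q\to\infty).$$

The amplitude becomes $e^2/(8n)$ with $2n=NV$. This is the result for the traceless GUE found in Ref. [3].

In that reference the correction is written with a positive sign. For even matrix size Eq. (8) has a negative sign, as does the GUE [5,7]. For example, the $2\times2$ density $(1+\lambda^2)e^{-\lambda^2/2}$ has a local minimum at the origin. We compare magnitudes only.

On a large two-dimensional lattice the size of the equivalent traceless ensemble is $n=e^2N/(8C)$, which does not grow with the volume. For $N=3$ and $\ell=1$ we find

$$C/N=0.109,\qquad n=8.4 .$$

The fitted value $n\approx7$, read as referring to the traceless ensemble, corresponds to an amplitude of $0.13$. This comparison extrapolates a large $N$ formula to three colors and assumes nearly square lattices. It is evidence for the mechanism, not a statement proved at $N=3$.

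## IV. Conclusions

We have determined the first correction to the flat microscopic Dirac spectrum of even-odd lattices, in the quenched strong coupling theory at large $N$. It is a pure oscillation, and it is the same for U($N$) and SU($N$). Its amplitude is proportional to $\tau/\det Q$, and its envelope near the origin is governed by the Ihara zeta function. In two dimensions the coefficient of $1/N$ stays finite in the thermodynamic limit. At this order, a larger lattice does not bring the spectrum closer to the GUE, whereas in higher dimensions it does. The dependence on the aspect ratio can be tested with simulations of the kind performed in Ref. [3].

Several questions remain open. Our error terms are not uniform in the volume, and at fixed $N$ the amplitude may be renormalized on very large lattices. We expect Eq. (6) to hold throughout the band, but have proved it only for $|\lambda|\le\lambda_0$. Finally, real and quaternion representations, in particular the even-odd lattice with two colors, require different link integrals.

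## Appendix A: Supersymmetric Representation

### 1. The link integral

For $\mathrm{Re}\,m>0$ we write the ratio of determinants as a Gaussian integral over vectors $\phi_x\in\mathbb C^N$ and Grassmann vectors $\psi_x,\bar\psi_x$, with the weight

$$\exp\big[-\phi^\dagger(m+iH)\phi-\bar\psi(m'+iH)\psi\big].$$

The color singlets at a site form the supermatrix

$$M_x=\frac1N\begin{pmatrix}\phi_x^\dagger\phi_x&\phi_x^\dagger\psi_x\\-\bar\psi_x\phi_x&-\bar\psi_x\psi_x\end{pmatrix}=\begin{pmatrix}r_x&\alpha_x\\\beta_x&\sigma_x\end{pmatrix}.$$

A link contributes $\exp\mathrm{tr}(U\mathcal X+U^\dagger\mathcal Y)$. Here $\mathcal X=-i\omega(\phi_y\phi_x^\dagger-\psi_y\bar\psi_x)$, and $\mathcal Y$ is obtained by $x\leftrightarrow y$, $\omega\to\bar\omega$. We have $\mathrm{tr}(\mathcal X\mathcal Y)^k=\mathrm{str}(-N^2M_xM_y)^k$.

The Schur expansion $e^{\mathrm{tr}Y}=\sum_\mu s_\mu(Y)/\mathrm{hook}(\mu)$ and the orthogonality of characters give, for $\nu\ge0$ (cf. Ref. [20]),

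$$\int_{\mathrm U(N)}\!dU\,\frac{e^{\mathrm{tr}(U\mathcal X+U^\dagger\mathcal Y)}}{\det^\nu U}={\det}^\nu\mathcal X\sum_\mu\frac{s_\mu(\mathcal X\mathcal Y)}{\mathrm{hook}(\mu)\prod_{\square\in\mu+\nu^N}(N+c(\square))}. \tag{A1}$$

The sum is over partitions with at most $N$ rows, $\mathrm{hook}(\mu)$ is the product of the hook lengths, and $c(\square)$ is the content of a box. As an identity of power series, Eq. (A1) also holds for entries that are even in the Grassmann variables. For U($N$) we need only $\nu=0$. The SU($N$) integral is the sum over all integers $\nu$, with $\mathcal X$ and $\mathcal Y$ exchanged for $\nu<0$.

A holomorphic function $J(a,b)$ that is constant on $a=b$ defines a function of a $(1|1)$ supermatrix $X$ by

$$J(X)=\Big[J+X_{12}X_{21}\frac{(\partial_a+\partial_b)J}{a-b}\Big](X_{11},X_{22}). \tag{A2}$$

This map respects products and sends $a^k-b^k$ to $\mathrm{str}X^k$. On the power sums $(-N^2a)^k-(-N^2b)^k$ only the Schur functions of hooks are nonzero, and

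$$s_{(l+1,1^k)}=N^2(b-a)(-N^2a)^l(N^2b)^k .$$

The term $\nu=0$ is therefore $I(M_xM_y)$, where

$$I(a,b)=1+(b-a)\sum_{k=0}^{N-1}c_kb^kh_k(a), \tag{A3}$$

$$c_k=\frac{N^{2k}(N-1-k)!}{k!\,(N-1)!},\qquad h_k(a)=N\!\int_0^1\!t^kj(ta)\,dt,\qquad j(a)=\sum_{l\ge0}\frac{N!\,(-N^2a)^l}{l!\,(N+l)!}.$$

The terms with $k$ close to $N$ need separate treatment. For $q=4$ they dominate the sum at the saddle point value of $b$, although they are negligible after the site integrals. We put $k_*=\lceil N/2\rceil+2$ and call each term with $k>k_*$ *heavy*. The rest of Eq. (A3) is the *light* part $J$. Comparing coefficients, with the help of $k(N-k)+l(N+l)=(k+l)(N+l-k)$, we find

$$J(a,b)=\Big(1+\frac{a\partial_a-b\partial_b}N\Big)j(a)f(b)+c_{k_*}b^{k_*+1}h_{k_*}(a),\qquad f(b)=\sum_{k\le k_*}c_kb^k . \tag{A4}$$

### 2. The site integral

By gauge invariance we may rotate $\phi_x$ to $\sqrt{Nr_x}\,e_1$. We split $\psi_x=(\chi_x,\eta_x)$ into its first and its remaining $N-1$ components. Then

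$$\alpha=\sqrt{r/N}\,\chi,\qquad\beta=-\sqrt{r/N}\,\bar\chi,\qquad\sigma=\sigma'+\beta\alpha/r,\qquad\sigma'=-\bar\eta\eta/N .$$

The radial measure is $N^Nr^{N-1}dr/(N-1)!$. The integral over $\eta$ of a function of $\sigma'$ is $(N-1)!\,N^{1-N}\oint d\sigma'\,\sigma'^{-N}/(2\pi i)$. The change of variables from $\chi,\bar\chi$ to $\alpha,\beta$ gives a factor $r/N$. Altogether the site integral becomes

$$\int_0^\infty\!dr\oint\frac{d\sigma}{2\pi i}\int d\alpha\,d\beta\;\mathrm{sdet}^NM,\qquad \mathrm{sdet}^NM=\Big(\frac r\sigma\Big)^Ne^{-N\alpha\beta/(r\sigma)}, \tag{A5}$$

with $\int d\alpha\,d\beta\,e^{-\alpha\beta}=1$. This is the simplest case of the superbosonization formula [21].

In the same gauge, up to a phase,

$$\det\mathcal X=N!\;\frac{r_xr_y+N\alpha_y\beta_x}{\sqrt{r_xr_y}}\prod_{c=2}^N\eta_{y,c}\bar\eta_{x,c}.$$

Hence only $|\nu|\le1$ occurs. All other factors depend on $\eta$ only through $\sigma'$, so the links with $\nu=\pm1$ must form disjoint oriented loops. These are the baryon loops of the strong coupling expansion [22].

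Up to phases, a site on a loop receives the factor $(N^N/N!)\,\sigma'^{N-1}/r_x$. A link on a loop receives $r_xr_y+N\alpha_y\beta_x$ times the hook sum with $N+1$ in the product of contents. The pole at a loop site sets $\sigma'=0$, so only hooks with bounded $k$ contribute. The hook sum can therefore be replaced by the light function for $N+1$ colors, with its arguments multiplied by $N^2/(N+1)^2$.

By Eq. (A2), a heavy term is divisible by $(\sigma_x\sigma_y)^{k-2}$. The pole in Eq. (A5) has order $N+1$. Thus heavy links can neither touch each other nor touch a loop.

We conclude that $Z$ is a sum of polynomially many integrals, labeled by the loops, the heavy links and their values of $k$. The term with neither loops nor heavy links is

$$\int\prod_x\frac{dr_x\,d\sigma_x\,d\alpha_xd\beta_x}{2\pi i}\;\mathrm{sdet}^NM_x\;e^{-Nmr_x+Nm'\sigma_x}\prod_{\langle xy\rangle}J(M_xM_y). \tag{A6}$$

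## Appendix B: Asymptotics of the Link Integral

We define

$$n(z)=\tfrac12\big(1-\sqrt{1-4z}\big),\qquad w(z)=2n+\log(1-n),\qquad\kappa(z)=\frac{n(1-n)}{1-2n},$$

so that $zw'=n$ and $zn'=\kappa$. For real $z\ge\frac14$ we continue $w$ by $w(\frac14)+\frac12\log4z$. On the positive axis $w$ is then convex in $\log z$, with slope at most $\frac12$. The relevant point is $z_0=p/q^2<\frac14$, where $n=1/q$. The symbol $\lesssim$ denotes an inequality up to a constant times a fixed power of $N$.

### 1. The bosonic factor

We start from

$$j(a)=\frac{N!}{N^N}\oint\frac{dt}{2\pi i\,t}\,t^{-N}e^{N(t-a/t)} .$$

For $z\ge0$ we choose $|t|=1-n(z)$ if $z\le\frac14$, and $|t|=\sqrt z$ otherwise. In both cases $|t|\ge\frac12$. For any complex $a$ this gives

$$|j(a)|,\ |h_k(a)|\lesssim e^{-Nw(z)+2N|a-z|}\qquad(k\ge N/2). \tag{B1}$$

For $h_k$ we have used $t^{N/2}e^{-Nw(tz)}\le e^{-Nw(z)}$ for $0<t\le1$.

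At $a=z_0$ the integrand has a unique nondegenerate maximum at $t=1-n$. Laplace's method gives, in a complex disc about $z_0$,

$$j(a)=e^{-Nw(a)}\big[(1-2n(a))^{-1/2}+O(1/N)\big]. \tag{B2}$$

Here and below, the bracket has a complete uniform expansion in $1/N$ with holomorphic coefficients.

### 2. The fermionic factor

Let $S(n)=(1-n)\log(1-n)-n\log n$. By Stirling's formula,

$$c_k\lesssim e^{N[2n+S(n)]},\qquad n=k/N. \tag{B3}$$

For $z<\frac14$, the function $2n+S(n)+n\log z$ is strictly concave on $[0,\frac12]$ and has its maximum $w(z)$ at $n(z)$. Hence

$$|f(b)|\lesssim e^{Nw(|b|)}\qquad(|b|<\tfrac14). \tag{B4}$$

For $|b|$ near $z_0$, the coefficient $c_{k_*}b^{k_*+1}$ in Eq. (A4) is exponentially smaller than $e^{Nw(z_0)}$.

To control the dependence on the phase of $b$, we compare $f$ with

$$\tilde f(b)=\frac{N^N}{(N-1)!}\int_{2/5}^\infty dt\;t^{N-1}e^{-Nt+Nb/t}.$$

If the lower limit were zero, the coefficient of $b^k$ would be $c_k$. For $k\le k_*$, the omitted range is an exponentially small fraction of this Gamma integral, whose maximum lies at $t\ge\frac12-O(1/N)$. The terms of $\tilde f$ with $k>k_*$ are exponentially small as well. Indeed, at $b=z_0$ the exponent $\log t-t+b/t$ has its only maximum on $[\frac25,\infty)$ at $t=1-1/q$. Near that point the series of $e^{Nb/t}$ is concentrated at $k\approx N/q<N/2$.

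Therefore $f-\tilde f=O(e^{N[w(z_0)-\delta_1]})$ for some $\delta_1>0$, on a disc $|b|\le z_1$ with $z_1>z_0$. Applying Laplace's method to $\tilde f$ gives, near $z_0$,

$$f(b)=e^{Nw(b)}\big[(1-2n(b))^{-1/2}+O(1/N)\big]. \tag{B5}$$

Moreover, $|\tilde f(b)|\le\tilde f(\mathrm{Re}\,b)$. Thus, for each $\varepsilon>0$, the bound (B4) improves by a factor $e^{-\delta N}$ when $|\arg b|\ge\varepsilon$ and $|b|$ is sufficiently close to $z_0$.

### 3. The light link

We now fix a small $\varepsilon$, depending only on $q$. For $a$ and $b$ within $4\varepsilon$ of $z_0$ we then have $\mathrm{Re}\,\kappa>0$ and, by Eqs. (A4), (B2) and (B5),

$$J(a,b)=e^{N[w(b)-w(a)]}P_N(a,b),\qquad P_N=\frac{1-n(a)-n(b)}{\sqrt{(1-2n(a))(1-2n(b))}}+O(1/N). \tag{B6}$$

Since $P_N(a,a)=1$ exactly, Eq. (A2) gives $J(X)=e^{-N\,\mathrm{str}\,w(X)}P_N(X)$.

The coefficients of the Grassmann variables in $J(M_xM_y)$ obey the same exponential bounds as $J$, up to fixed powers of $N$ and of the $r_x$. For derivatives this follows from Cauchy's estimate on discs of radius $O(1/N)$. For the division by $a-b$ it follows from the maximum principle on such discs. In a heavy term the division is explicit, and a derivative of $b^k$ gives a factor $k/b$. This is harmless, because we will have $|b|\ge c/N$ on heavy links.

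## Appendix C: Saddle Point Analysis

From now on $a=r_xr_y$ and $b=\sigma_x\sigma_y$ on the link $\langle xy\rangle$. We first take $m=-i\lambda$ and $m'=-i\lambda'$ with $|\lambda|,|\lambda'|\le\lambda_0$, and abbreviate $g=g(u(m))$ and $g'=g(u(m'))$. Both are equal to $\sqrt{z_0}+O(\lambda_0)$, and $\arg g$ has the sign of $\lambda$. At either root $u$ we have

$$n(g^2)=\frac{u^2}{1+u^2},\qquad mg+q\,n(g^2)=1,\qquad\mathrm{Re}(mg)\ge0. \tag{C1}$$

### 1. Choice of the contours

On the positive axis, Eq. (B1) bounds the $r$-dependence of each integral by fixed powers of $r_x^{\pm1}$ times

$$\prod_{\langle xy\rangle}\exp N\big[q^{-1}\log a-w(a)\big].$$

The bracket has its unique maximum $\Lambda$ at $a=z_0$. Because $q>2$, it decreases linearly in $|\log a|$ at both ends. As $G$ is connected and contains an odd cycle, $\sum|\log a|$ controls every $|\log r_x|$. For large $N$ the integrals therefore converge uniformly in $\mathrm{Re}\,m\ge0$. This proves the continuity asserted in Theorem 2.

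Let $\Xi$ be a smooth function with values in $[0,1]$, equal to one within $\varepsilon$ of $z_0$ and to zero beyond $2\varepsilon$. We deform the bosonic contour to

$$\arg r_x=\arg g\,\prod_{y\sim x}\Xi(|r_xr_y|).$$

During the deformation $\mathrm{Re}(mr_x)\ge0$ and $\big|a-|a|\big|=O(\lambda_0)$, and the Jacobian in logarithmic variables is bounded. The decay just established persists, so Stokes' theorem justifies the deformation.

The variable $\sigma_x$ runs over a circle of radius $R_x$, which we choose as follows.

- On a loop, $R_x=1/N$.
- At the ends of a heavy link with $n=k/N$, $R_x^2=\tilde n(1-\tilde n)$, where $\tilde n=(1-n)/p$. Note that $c/N\le R_x^2\le z_0$.
- At all other sites, which we call *ordinary*, $R_x=|g'|$.

### 2. Global bound

Fix one of the integrals and a point of its contour. We call a link *defective* in any of the following cases:

1. it is heavy or lies on a loop;
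2. $\big||a|-z_0\big|>\varepsilon$;
3. it joins two ordinary sites and $|\arg b|>\varepsilon$.

A link is *regular* if neither it nor any link touching it is defective. We write the bound on the integrand as the exponential of $N$ times a sum over links, sharing the factors of each site equally among its $q$ links.

**Regular links.** Here Eq. (B6) applies, and the exponent is

$$\mathrm{Re}\Big[\frac{\log a-m(r_x+r_y)}q-w(a)\Big]-\mathrm{Re}\Big[\frac{\log b-m'(\sigma_x+\sigma_y)}q-w(b)\Big]. \tag{C2}$$

In the first bracket $r_x=ge^{t_x}$ with real $t_x$. Since $\mathrm{Re}(mg)\ge0$, it does not decrease if $t_x$ and $t_y$ are replaced by their mean $t$. The resulting function of $t$ is stationary at $t=0$ by Eq. (C1), and its second derivative is at most $-4\,\mathrm{Re}\,\kappa<0$.

In the second bracket we write $\sigma_{x,y}=|g'|e^{i(\theta\pm\xi)}$ with $|\theta|\le\varepsilon/2$. Up to a constant, its contribution to (C2) is

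$$\frac2q\,\lambda'|g'|\sin\theta\cos\xi+\mathrm{Re}\,w\big(|g'|^2e^{2i\theta}\big).$$

This is largest for $\cos\xi=1$ or $\cos\xi=-1$. For small $\lambda_0$, both resulting functions of $\theta$ are strictly concave. By Eq. (C1) they are stationary at $\theta=\arg g'$ and $\theta=-\arg g'$, respectively, with equal values.

Thus (C2) is at most its value $\Theta_*$ at $r=g$, $\sigma=g'$. Note that $\Theta_*=O(\lambda_0)$.

**The remaining links.** If there are $N_{\rm def}$ defective links, at most $2qN_{\rm def}$ links are not regular. On these we use Eqs. (B1), (B3) and (B4). We drop the bosonic mass term, which is nonpositive, and set $\lambda=\lambda'=0$. This costs $O(\lambda_0)$ per link.

The bosonic exponent of a link is then at most $\Lambda$, and in case 2 it is smaller by a fixed amount. The fermionic exponent of a light link between ordinary sites is at most $-\Lambda$, and in case 3 it is smaller by a fixed amount.

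For case 1 we use the convexity bound $w(R_xR_y)\le\frac12[w(R_x^2)+w(R_y^2)]$ to split the fermionic exponent of each link between its ends. An ordinary end receives at most $-\Lambda/2$. An end of a heavy link collects from its $q$ links at most

$$-\log R+\tfrac12\big[2n+S(n)+n\log R^2\big]+\tfrac p2\,w(R^2)=1+\tfrac12\big[S(n)+pS(\tilde n)\big]. \tag{C3}$$

The right-hand side is a Bethe entropy of the kind studied in Ref. [23]. At $n=1/q$ it equals $-q\Lambda/2$. Its derivative is

$$\tfrac12\log\frac{\tilde n(1-\tilde n)}{n(1-n)},$$

which is negative for $1/q<n<1$, because $\tilde n<n$ and $\tilde n<1-n$. Since $n>\frac12$ on a heavy link, (C3) falls short of $-q\Lambda/2$ by a fixed amount. A site on a loop collects the exponent $1$ from the factor $N^N/N!$. This is the value of (C3) at $n=1$, so it falls short as well. The number of links in case 1 is at most the number of sites that are not ordinary.

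There is therefore a $\delta>0$, depending only on $q$, such that the total exponent is at most

$$E\Theta_*-\big[\delta-O(q\lambda_0)\big]N_{\rm def}.$$

We choose $\lambda_0$ so small that the bracket is positive. This choice depends only on $q$. Together with the decay in $\log|a|$, this shows that all contributions with a defective link are exponentially smaller than $e^{NE\Theta_*}$. In particular, this holds for all baryon loops, and the phases $\omega_{xy}$ drop out.

What remains is the integral (A6) over a compact region on which all links are regular. Suppose that (C2) attains $\Theta_*$ on every link. Then $t_x+t_y=0$ on all links, and the odd cycle forces $r_x=g$ at all sites. If $\lambda'\ne0$, each link has $\sigma_x=\sigma_y=g'$ or $\sigma_x=\sigma_y=-\bar g'$, and connectedness makes this choice global. If $\lambda'=0$, then $b=z_0$ on all links, and the odd cycle gives the same conclusion.

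There are thus exactly two maxima, at $r=g(u)$ and $\sigma=g(v)$, where $v$ is either root of $1/v-pv=m'$.

### 3. The Gaussian integrals

Near the maxima, the integrand is $e^{N\mathcal S}\prod P_N(M_xM_y)$, with

$$\mathcal S=\sum_x\big(\log\mathrm{sdet}M_x-mr_x+m'\sigma_x\big)-\sum_{\langle xy\rangle}\mathrm{str}\,w(M_xM_y).$$

Its commuting part is $\Psi_m(r)-\Psi_{m'}(\sigma)$, where

$$\Psi_m(r)=\sum_x(\log r_x-mr_x)-\sum_{\langle xy\rangle}w(r_xr_y).$$

By Eq. (C1), the constant configuration $r=g(u)$ is a critical point, and $e^{\Psi_m}=e^{-V}/F(u)$ there. In the variables $\log r_x$, the Hessian is $-(mg+\kappa Q)$, with $\kappa=u^2/(1-u^4)$. We can write

$$mg+\kappa Q=K(u^2),\qquad K(s)=\frac{1+sA+ps^2}{1-s^2}.$$

The real part of this matrix is positive definite. The same holds for $K(v^2)$, which governs the integral over the phases of $\sigma_x$.

To find the quadratic form of the Grassmann variables we use Eq. (A2). At the saddle point, $w_1\equiv w'(r^2)=1+u^2$ and $w_2\equiv w'(\sigma^2)=1+v^2$, and

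$$\Delta\equiv\frac{w_1-w_2}{r^2-\sigma^2}=\frac{(w_1w_2)^2}{1-u^2v^2}.$$

The part of $\mathrm{str}\,w(M_xM_y)$ that is quadratic in the Grassmann variables is

$$w_1\alpha_x\beta_y+w_2\alpha_y\beta_x+\Delta\,(r\alpha_y+\sigma\alpha_x)(r\beta_x+\sigma\beta_y).$$

With $s=uv$, this equals

$$\frac{s\,(\alpha_x\beta_y+\alpha_y\beta_x)+s^2(\alpha_x\beta_x+\alpha_y\beta_y)}{r\sigma\,(1-s^2)} .$$

Adding the contribution of the superdeterminant, the quadratic part of $\mathcal S$ is $-\alpha^TK(uv)\beta/(r\sigma)$.

The Grassmann integral is a finite sum containing at most $V$ explicit powers of $N$. The highest power comes only from this quadratic form. The result is $N^V$ times an amplitude with a complete expansion in $1/N$, and we can apply Laplace's method to the remaining $2V$ variables. At leading order the integrals over $r$, over $\sigma$ and over the Grassmann variables give

$$\frac{r^V(2\pi/N)^{V/2}}{\sqrt{\det K(u^2)}},\qquad\frac{\sigma^V(2\pi N)^{-V/2}}{\sqrt{\det K(v^2)}},\qquad\frac{N^V\det K(uv)}{(r\sigma)^V}.$$

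By Eq. (B6), each link contributes in addition the factor $(1-u^2v^2)/\sqrt{(1-u^4)(1-v^4)}$. Equation (4) states that

$$(1-s^2)^E\det K(s)=1/\zeta(-s).$$

The product of all these factors is therefore $\mathcal R(u,v)$, and the exponential factor is $(F(v)/F(u))^N$.

Finally, outside small neighborhoods of the two maxima our bounds hold with a strict exponential margin, and the $\sigma_x$ are bounded. They therefore remain valid, on the same contours, for $m'$ in a small complex neighborhood of $-i\lambda'$. Near a nondegenerate saddle point, the Laplace expansion is uniform and holomorphic in such a parameter. Compactness of the range of $(\lambda,\lambda')$ gives Eq. (9), which proves Theorem 2. ∎
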